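\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{How Fresh Is Variance-Weighted Deficit Scheduling?\\
A Worst-Case Factor Between 3 and 7/2 in Weighted Age of Information on One Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order theory of unreliable wireless networks replaces Age of Information (AoI) by a formula in the mean and temporal variance of the deliveries. It then attains these two statistics with the Variance-Weighted Deficit (VWD) policy. We study, without any approximation, how much of the promised freshness VWD delivers.

Suppose the variances are chosen optimally for a weighted sum of ages. For every number $M$ of channels and every $\eta>0$, we construct a network in which VWD incurs at least $3-\eta$ times the promised cost, although another policy with the same throughputs keeps the promise. For $M=1$, we prove that the factor never exceeds $7/2$, and that the worst case tends to exactly $3$ as the distinct growth rates of the deficits become widely separated. For an individual device there is no constant factor. With three identical links, its AoI can be of the order of the square of the promise, and for $M=1$ and fixed links this order is the worst possible.
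\end{abstract}

\section{Introduction}\label{sec:intro}

A base station that collects status updates over unreliable links must decide both how many updates each device delivers and how evenly they are spaced. Throughput measures the first, and Age of Information (AoI) is sensitive to both. Wang and Hou~\cite{WH} describe the achievable throughput-AoI pairs by nearly identical outer and inner bounds. They attain the inner bound with the Variance-Weighted Deficit (VWD) policy, which keeps one counter per device and never consults an age.

These results treat an approximate formula for AoI as exact. Wang and Hou observe that their bounds can be adjusted if an error margin is known, but they do not bound that margin. How far their achievability theorem can be improved to a statement about the actual AoI is therefore unresolved. It is not evident that any guarantee uniform over networks survives. The temporal variance describes very long windows, whereas AoI depends on the gaps between consecutive deliveries.

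We answer this question almost exactly for one channel, and our main lower bound holds for any number $M$ of channels. The mechanism is as follows. Under VWD, a device must wait out the runs of failures of devices whose deficits grow faster than its own. The approximation assumes that slower devices absorb part of these fluctuations, but they may do so far too late to help. A cascade of devices on separated time scales can thus be made to pay for the same fluctuations many times.

The contributions are the following.
\begin{itemize}
\item For every $M$, we construct networks in which VWD, tuned for a weighted sum of ages, costs at least $3-\eta$ times both its promise and the best cost at the same throughputs (Theorem~\ref{thm:three}).
\item For $M=1$, we prove that this factor is at most $7/2$ in every network. It is at most $3+2\kappa_0$ if any two deficit growth rates are equal or have ratio at most $\kappa_0\le1/2$ (Theorem~\ref{thm:upper}). The construction belongs to this class.
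\item For $M=1$, we give explicit two-sided bounds on the AoI of each device (Theorem~\ref{thm:device}). For fixed links, this AoI is at most of the order of the square of its promise, and three identical links attain that order (Theorem~\ref{thm:square}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:identities} derives the identities behind all the bounds. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:apps} applies them to the four problems of~\cite{WH}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Guo et al.~\cite{Guo22,Guo24} introduced VWD and the second-order approximation of AoI for ON-OFF channels. Wang and Hou~\cite{WH} developed the version studied here, and later extended it to heterogeneous channels~\cite{TSDM}. These papers prove that the target means and variances are attained, and assess the AoI approximation by simulation. Our results do not contradict their theorems on means and variances. We know of no earlier worst-case ratio for the actual AoI of VWD.

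Kadota, Sinha and Modiano~\cite{KSM} studied weighted AoI under throughput constraints on one channel. They proved optimality ratios of $2$, $4$, $2$ and $8$ for randomized, Max-Weight, Drift-Plus-Penalty and Whittle's Index policies. Our results place VWD on this scale, and show that it cannot match the factor $2$ of randomized scheduling.

Debt-based scheduling over unreliable links goes back to Hou, Borkar and Kumar~\cite{HBK}. Li, Li and Eryilmaz~\cite{LLE} obtain regular service by adding ages to the scheduling weights. Closer to our question, Singh and Stolyar~\cite{SS} use queue differentials to show that unmodified MaxWeight gives smooth service in the heavy-traffic limit of a fixed system. We seek constants that hold uniformly over all networks.

Several of our tools are borrowed. The quadratic Lyapunov function is that of~\cite{Guo22,WH}. Setting the drift of a square to zero is Kingman's argument~\cite{Kingman}, developed for scheduling by Eryilmaz and Srikant~\cite{ES}. The rate $\theta_i$ below is the analogue of the spare capacity in Kleinrock's delay-dependent priority queue~\cite{Kleinrock}.

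\section{System Model}\label{sec:model}

We use the model of~\cite{WH}. In each slot $t=1,2,\dots$, the base station schedules $M$ of $N>M$ devices. A transmission of device $i$ succeeds independently with probability $p_i\in(0,1]$. Let $U_i(t)$ and $Z_i(t)$ indicate that $i$ is scheduled and that it delivers. Its age satisfies $a_i(1)=1$ and
\[
a_i(t+1)=1+a_i(t)(1-Z_i(t)).
\]

Write $\av{f}=T^{-1}\sum_{t\le T}f(t)$. \emph{Every relation between such averages is asserted almost surely, up to an additive term that vanishes as $T\to\infty$.} Upper bounds thus concern the limit superior, and lower bounds the limit inferior. The throughput of $i$ is $\av{Z_i}$ and its AoI is $h_i=\av{a_i}$.

VWD takes parameters $\mu_i$ and $\sigma_i>0$ whose shares $r_i=\mu_i/p_i$ satisfy $0<r_i<1$ and $\sum_i r_i=M$. Put
\[
v_i=\frac{\mu_i}{\sigma_i},\qquad \delta_i=\frac1{\sigma_i},\qquad
\omega_i=\frac{\sigma_i}{p_i},\qquad b_i=\frac1{p_i},
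\]
so that $\omega_iv_i=r_i$, $\omega_i\delta_i=b_i$ and $\mu_i\delta_i=v_i$. The deficit of $i$ at the start of slot $t$ is given by
\[
y_i(1)=0,\qquad y_i(t+1)=y_i(t)+v_i-\delta_iZ_i(t).
\]
VWD schedules the $M$ devices with the largest deficits, breaking ties arbitrarily. We call $v_i$ the \emph{slope} of $i$, and order the devices so that $v_1\ge\dots\ge v_N$. Multiplying all $\sigma_i$ by one constant does not change the policy.

\begin{definition}
The parameters form a \emph{design} if
\begin{equation}\label{eq:design}
\sum_i\frac{\sigma_i}{p_i}=\sigma,\qquad\text{where }\sigma^2=\sum_i r_i(b_i-1).
\end{equation}
The \emph{promised AoI} of device $i$ is
\[
\hat h_i=\frac12\Big(\frac{\sigma_i^2}{\mu_i^2}+\frac1{\mu_i}\Big)+\frac12 .
\]
\end{definition}

The inner bound of~\cite{WH} consists of the requirements met by $\{(\mu_i,\hat h_i)\}$ for some design. Given weights $\alpha_i>0$, define the actual and promised costs
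\[
H=\sum_i\alpha_ih_i,\qquad \hat H=\sum_i\alpha_i\hat h_i .
\]

\begin{definition}
A design is \emph{tuned for $\alpha$} if its variances minimize $\hat H$ subject to~\eqref{eq:design}, with $\mu$ fixed.
\end{definition}

This is a convex problem. Its Lagrange condition says that $\alpha_i\sigma_i/\mu_i^2$ is proportional to $1/p_i$. Hence a design is tuned for $\alpha$ exactly when
\begin{equation}\label{eq:tuned}
\alpha_i\propto r_iv_i .
\end{equation}
In particular, every design is tuned for some weights.

We recall two benchmarks from~\cite{KSM}. If a device delivers $n$ times by slot $T$, the Cauchy--Schwarz inequality gives $\sum_{t\le T}a_i(t)\ge T^2/(2(n+1))$. So every policy with throughputs $\mu$ has
\begin{equation}\label{eq:first}
h_i\ge\frac1{2\mu_i}.
\end{equation}
The randomized policy, which draws each schedule independently with marginals $r_i$, has $h_i=1/\mu_i\le2\hat h_i$.

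\section{Deficit Gaps and Partial Temporal Variance}\label{sec:identities}

Throughout this section the policy is VWD, and~\eqref{eq:design} is not needed. Let $\mathcal F_t$ be the history up to and including the decision in slot $t$, but not its outcomes. Write $\Delta f=f(t+1)-f(t)$. Define the \emph{gap} of device $i$ and its adjusted mean by
\[
g_i=\max_jy_j-y_i,\qquad G_i=\av{g_i}+v_i/2 .
\]

\begin{lemma}\label{lem:stable}
Every moment of $y_i(t)-y_j(t)$ and of $a_i(t)$ is bounded uniformly in $t$. Moreover,
\[
\av{Z_i}=\mu_i,\qquad \av{U_i}=r_i,\qquad \av{a_iZ_i}=1,\qquad \av{a_iU_i}=b_i .
\]
If $M=1$, then
\begin{equation}\label{eq:gaps}
\sum_ir_iG_i\le\frac12\sum_ir_i\delta_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\sum_i\omega_iy_i/\sum_i\omega_i$, $W_i=y_i-D$ and $L=\frac12\sum_i\omega_iW_i^2$. Since $\omega_i\Delta y_i=r_i-b_iZ_i$, the process $D$ is a martingale with bounded increments. Since $\sum_i\omega_iW_i=0$ and centering reduces a weighted sum of squares,
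\begin{equation}\label{eq:L}
\Delta L\le\sum_iW_i(r_i-b_iZ_i)+\frac12\sum_i\omega_i(\Delta y_i)^2 .
\end{equation}
Let $W^*$ be the $M$th largest $W_i$. The first sum has conditional mean
\[
-\sum_i(U_i-r_i)(W_i-W^*)\le-\sum_i\min(r_i,1-r_i)\,|W_i-W^*| .
\]
This is at most a negative constant times $\sqrt L$, because $\max_i|W_i|\le\sum_i|W_i-W^*|$. By concavity, the drift of $\sqrt L$ is below a negative constant whenever $L$ is large. The increments of $\sqrt L$ are bounded. Hajek's theorem~\cite{Hajek} states that a process with these two properties and a fixed initial value has an exponential moment bounded uniformly in time. This proves the claim for the differences $y_i-y_j$.

If $a_i(t)>n$, then
\[
v_in=W_i(t)-W_i(t-n)+D(t)-D(t-n).
\]
The exponential moment and Azuma's inequality make this event exponentially unlikely in $n$, uniformly in $t$. So the ages also have bounded moments.

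Now let $F$ be a polynomial in the ages, deficit differences and indicators of one slot. The martingale strong law and the Borel--Cantelli lemma give
\begin{equation}\label{eq:rules}
\av{F}=\av{\mathbb E[F\mid\mathcal F_t]},\qquad \av{\Delta F}=0 .
\end{equation}
Since $y_i(T)/T=(D(T)+W_i(T))/T\to0$, we have $\av{Z_i}=\mu_i$. Since $\Delta a_i=1-a_iZ_i$, we have $\av{a_iZ_i}=1$. The claims about $U_i$ follow by conditioning.

For $M=1$, the first sum in~\eqref{eq:L} has conditional mean $-\sum_ir_ig_i$. Also,
\[
\av{\omega_i(\Delta y_i)^2}=\omega_i\delta_i^2\mu_i(1-\mu_i)=r_i(\delta_i-v_i).
\]
Averaging~\eqref{eq:L} gives~\eqref{eq:gaps}.
\end{proof}

The analysis in~\cite{WH} projects all deficits onto one martingale. We use a separate projection for each device, involving only the devices that precede it:
\[
Q_i=\sum_{j<i}\omega_j(y_j-y_i),\qquad \Omega_i=\sum_{j<i}\omega_j .
\]
Its \emph{partial temporal variance} and its \emph{drain rate} are
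\[
V_i=\sum_{j<i}r_j(b_j-1),\qquad
\theta_i=\sum_jr_j\min\Big(1,\frac{v_i}{v_j}\Big)=\Omega_iv_i+\sum_{k\ge i}r_k .
\]
Let $R_i=\sum_{k\ge i}U_k$ and $J_i=R_i+\Omega_i\delta_iZ_i$. Then $J_i\ge0$ and $\av{J_i}=\theta_i$.

\begin{lemma}\label{lem:identities}
For every $M$ and every device $i$,
\begin{align}
\theta_ih_i&=\av{Q_i}+\av{a_iR_i}-\av{a_iZ_i(Q_i+R_i-\theta_i)},\label{eq:age}\\
2\theta_i\av{Q_i}&=V_i+2\av{J_iQ_i}+\av{(J_i-\theta_i)^2}.\label{eq:king}
\end{align}
Suppose further that $Q_i\ge-B$ in every slot, and that $Q_i\le B'$ whenever $i$ is scheduled. Then
\begin{equation}\label{eq:lower}
\theta_ih_i\ge\frac{V_i}{2\theta_i}+b_i-B-B'-M .
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_jU_j=\sum_jr_j$,
\[
\Delta Q_i=J_i-\theta_i+\xi_i,\qquad \xi_i=\sum_{j<i}(U_j-b_jZ_j).
\]
Given $\mathcal F_t$, the variable $\xi_i$ is independent of $Z_i$, with mean zero and variance $\sum_{j<i}U_j(b_j-1)$. Applying~\eqref{eq:rules} to $Q_i^2$ gives~\eqref{eq:king}.

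The value of $(a_i-1)Q_i$ in the next slot is $a_i(1-Z_i)(Q_i+R_i-\theta_i+\xi_i)$. Applying~\eqref{eq:rules} to $(a_i-1)Q_i$ gives~\eqref{eq:age}.

Under the additional hypotheses, \eqref{eq:king} yields $\av{Q_i}\ge V_i/(2\theta_i)-B$. In~\eqref{eq:age}, we have $\av{a_iR_i}\ge\av{a_iU_i}=b_i$. The last average is at most $B'+M$, because $\av{a_iZ_i}=1$.
\end{proof}

On one channel, the hypotheses follow from an invariant.

\begin{lemma}\label{lem:invariant}
Let $M=1$ and $i<k$. In every slot, $y_k-y_i\le\delta_i$. Consequently, \eqref{eq:lower} holds for every device $i$ with $B=\sum_{j<i}b_j$ and $B'=0$.
\end{lemma}

\begin{proof}
Since $v_k\le v_i$, the difference $y_k-y_i$ can increase only when $i$ delivers. It is then nonpositive, and it increases by at most $\delta_i$. Applying this to the pairs $j<i$ gives $Q_i\ge-\sum_{j<i}\omega_j\delta_j=-B$. When $i$ is scheduled its deficit is the largest, so $Q_i\le0$.
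\end{proof}

\section{Lower Bounds on the AoI of VWD}\label{sec:lower}

\begin{theorem}\label{thm:three}
For every $M\ge1$ and $\eta>0$, there are a network, weights $\alpha$ and a design tuned for $\alpha$ such that:
\begin{enumerate}
\item[(i)] VWD has $H\ge(3-\eta)\hat H$;
\item[(ii)] another policy has the same throughputs and $H\le\hat H$.
\end{enumerate}
For any given $\kappa_0>0$, the design can be chosen so that every ratio $v_k/v_i$ with $i<k$ is either $1$ or at most $\kappa_0$.
\end{theorem}

\begin{theorem}\label{thm:square}
Let $M=1$, $N=3$ and $p_1=p_2=p_3=1/2$. For every large integer $n$, there is a design such that:
\begin{enumerate}
\item[(i)] $\hat h_2=n+1$, but VWD has $h_2\ge n^2/18-2n$;
\item[(ii)] another policy has the same throughputs and $h_i\le\hat h_i+1$ for every $i$;
\item[(iii)] no other design has $\mu_i'\ge\mu_i$ and $\hat h_i'\le\hat h_i$ for every $i$.
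\end{enumerate}
\end{theorem}

In both theorems the promise is essentially achievable, so the loss is due to the policy. We first describe the policy used for comparison.

\begin{lemma}\label{lem:timer}
Let $M=1$ and $\sum_ir_i=1$. Suppose that $K=1/\mu_\ell-2b_\ell$ is a nonnegative integer for some device $\ell$. There is a policy with throughputs $\mu$ under which
\[
h_\ell\le\frac{1+4r_\ell^2}{2\mu_\ell}+\frac12
\]
and, for $j\ne\ell$,
\[
h_j\le\sum_{k\ge0}\min\big\{(1-\mu_j/2)^k,\ (1-\mu_j)^k+kr_\ell\big\}\le\frac2{\mu_j}.
\]
\end{lemma}

\begin{proof}
After each delivery of $\ell$, exclude it for $K$ slots. Then give it each slot with probability $1/2$ until it delivers. Give every remaining slot to a device $j\ne\ell$, chosen with probability $r_j/(1-r_\ell)$.

The inter-delivery times $I$ of $\ell$ are i.i.d., with mean $1/\mu_\ell$ and variance at most $4b_\ell^2$. This gives the throughputs, and the first bound follows from $h_\ell=\mathbb E[I^2]/(2\mathbb E[I])+1/2$.

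The pair $(a_\ell,a_j)$ is a positive recurrent Markov chain, so $h_j=\sum_{k\ge0}\Pr(a_j>k)$ in stationarity. In every slot, $j$ delivers with conditional probability at least $\mu_j/2$, which gives the first term of the minimum. Device $\ell$ uses one of $k$ given slots with probability at most $kr_\ell$. If it uses none, $j$ delivers in each of them independently with probability at least $\mu_j$. This gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix an integer $n\ge9$, put $\varepsilon=1/n$, and let $b$ be a large integer. Terms $O(1)$ may depend on $n$ and $M$, but not on $b$.

\emph{The network.} There are $n^2+1$ ordinary devices, labelled $0,\dots,n^2$, with
\[
v_k=\varepsilon^k,\qquad \omega_0=\varepsilon,\qquad \omega_k=\varepsilon^2\ \ (k\ge1),\qquad r_k=\omega_kv_k .
\]
Their total share $\rho$ is at most $1/2$. They are preceded by $M$ identical \emph{carriers}, each with slope $Mn^2$ and share $1-\rho/M$. The values $\omega_i$ of the carriers sum to at most $\varepsilon^2$, so $1\le\sum_i\omega_i\le2$.

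Device $0$ has $p_0=1/b$, and every other device has $p_i=1$. Put $\mu_i=p_ir_i$, $\sigma_i=\mu_i/v_i$ and $\alpha_i=r_iv_i$. Multiplying all $\sigma_i$ by $\zeta=\sigma/\sum_i\omega_i$ gives a design tuned for $\alpha$. Since this does not change VWD, we keep the unscaled notation.

\emph{The promise.} We have $\sum_i\alpha_i/\mu_i=\sum_iv_ib_i=b+O(1)$ and $\sigma^2=\varepsilon(b-1)$. The variance terms contribute $\frac12\sum_i\alpha_i\zeta^2/v_i^2=\sigma^2/(2\sum_i\omega_i)$ to $\hat H$. Hence
\begin{equation}\label{eq:promise}
(1+\varepsilon/2)\frac b2-O(1)\le\hat H\le(1+\varepsilon)\frac b2+O(1).
\end{equation}

\emph{The comparison policy.} Apply Lemma~\ref{lem:timer}, with $\ell=0$ and $K=(n-2)b$, to the ordinary devices and one virtual reliable device of share $1-\rho$. When the virtual device is chosen, schedule all carriers. Otherwise, schedule the chosen device and $M-1$ uniformly random carriers.

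The throughputs are $\mu$, and every device except $0$ has AoI $O(1)$. So the cost is at most $(1+4\varepsilon^2)b/2+O(1)$. Since $4\varepsilon^2<\varepsilon/2$, this proves (ii) for large $b$.

\emph{The carriers under VWD.} Let $\delta_c\ge Mn^2$ be the common value of $\delta_i$ for the carriers. Let $\bar y$ be their mean deficit, and $Y$ the largest ordinary deficit. Carrier deficits differ by multiples of $\delta_c$, and a carrier is scheduled only if all strictly higher ones are. They therefore stay within $\delta_c$ of one another.

If $\bar y<Y$, at most $M-1$ carriers are scheduled. Then $\bar y$ rises by at least $\delta_c(1-\rho)/M\ge1$, while $Y$ rises by at most $1$. In any slot, $\bar y-Y$ falls by at most $\delta_c+1$. Thus $\bar y\ge Y-\delta_c-1$ always, and every carrier has deficit at least $Y-C$, where $C=2\delta_c+1=O(1)$.

When an ordinary device $k$ is scheduled, some carrier is not. Hence $y_k\ge Y-C$, and every carrier has deficit at most $y_k+\delta_c$. So $Q_k\le2C$ in such a slot.

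For ordinary $j<k$, the difference $y_k-y_j$ increases only when $j$ delivers, and it is then at most $C$. Thus $y_k-y_j\le C+\delta_j$ always. It follows that~\eqref{eq:lower} applies to $k$ with
\[
B'=2C,\qquad B=2C+\sum_{0\le j<k}b_j .
\]

\emph{The cost of VWD.} Put $S_k=\theta_k/v_k=\Omega_k+\omega_k+\sum_{l>k}r_l/v_k$. The last sum is at most $\varepsilon^3/(1-\varepsilon)\le\varepsilon^2$, so
\[
\varepsilon\le S_k\le\varepsilon\big(1+(k+2)\varepsilon\big).
\]
Note that $\alpha_kh_k=(r_k/S_k)\theta_kh_k$. For $k=0$, \eqref{eq:lower} gives
\[
\alpha_0h_0\ge\frac b{1+2\varepsilon}-O(1).
\]
For $k\ge1$, we have $V_k=\varepsilon(b-1)$ and $B=b+O(1)$. Therefore
\[
\alpha_kh_k\ge b\Big(\frac{\varepsilon\omega_k}{2S_k^2}-\frac{r_k}{S_k}\Big)-O(1)
\ge b\Big(\frac{\varepsilon}{2(1+(k+2)\varepsilon)^2}-\varepsilon^{k+1}\Big)-O(1).
\]
Summing over $k$ yields
\[
H\ge b\Big(\frac1{1+2\varepsilon}+\frac12\int_{3\varepsilon}^{n}\frac{dx}{(1+x)^2}-\varepsilon\Big)-O(1).
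\]
The coefficient of $b$ tends to $3/2$ as $n\to\infty$. By~\eqref{eq:promise}, taking first $n\ge1/\kappa_0$ large and then $b$ large proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Put $\varepsilon=1/n$ and
\[
(r_1,r_2,r_3)=(1-2\varepsilon,\varepsilon,\varepsilon),\qquad
(1/v_1,1/v_2,1/v_3)=(\varepsilon,\,1,\,n-2+2\varepsilon).
\]
Then $\sum_ir_i/v_i=1=\sigma$, so this is a design. Its promises satisfy $\hat h_1>3/2$, $\hat h_2=n+1$ and $\hat h_3\ge(n-2)^2/2$.

We have $V_2=1-2\varepsilon$ and $2\varepsilon\le\theta_2\le3\varepsilon$. Lemma~\ref{lem:invariant} gives
\[
h_2\ge\frac{V_2}{2\theta_2^2}-\frac2{\theta_2}\ge\frac{n^2}{18}-2n ,
\]
which proves (i).

For (ii), apply Lemma~\ref{lem:timer} with $\ell=2$ and $K=2n-4$. It gives $h_2\le n+4/n+1/2$ and $h_3\le4n$. Its bound on $h_1$ tends to $2$ by dominated convergence.

For (iii), the condition $\sum_ir_i'=1$ forces $\mu'=\mu$. Then $\hat h_i'\le\hat h_i$ means $\sigma_i'\le\sigma_i$, and~\eqref{eq:design} forces equality.
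\end{proof}

\section{Nearly Tight Upper Bounds on One Channel}\label{sec:upper}

Throughout this section, $M=1$ and the policy is VWD.

\begin{theorem}\label{thm:upper}
Let $M=1$. For every network and every design tuned for $\alpha$,
\[
H\le\frac74\sum_i\frac{\alpha_i}{\mu_i}\le\frac72\hat H .
\]
If every ratio $v_k/v_i$ with $i<k$ is either $1$ or at most $\kappa_0\le1/2$, the two constants improve to $3/2+\kappa_0$ and $3+2\kappa_0$.
\end{theorem}

\begin{theorem}\label{thm:device}
Let $M=1$. For all parameters of VWD and every device $i$,
\[
-\frac1{\theta_i}\sum_{j<i}\frac1{p_j}\ \le\ h_i-\frac{V_i}{2\theta_i^2}\ \le\
\frac2{\mu_i}+\frac1{\theta_i}\sum_{j\ne i:\ v_j>v_i/2}\frac1{p_j}.
\]
\end{theorem}

Theorems~\ref{thm:three} and~\ref{thm:upper} place the worst-case value of $H/\hat H$ in $[3,7/2]$, and in $[3,3+2\kappa_0]$ for separated slopes. By~\eqref{eq:first}, the same holds for the ratio of $H$ to the best cost at the same throughputs.

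In Theorem~\ref{thm:device}, the term $V_i/(2\theta_i^2)$ takes the place of the term $\sigma_i^2/(2\mu_i^2)$ in the promise. Since $\theta_i\ge\mu_i\ge1/(2\hat h_i)$ and $V_i\le\max_jb_j$, the theorem implies
\[
h_i\le2\big(\max_jb_j\big)\hat h_i^2+\Big(4+2\sum_jb_j\Big)\hat h_i .
\]
So the square in Theorem~\ref{thm:square} is the worst possible order for fixed links.

Both proofs reduce to pairs of devices. For $i<k$, define
\[
e_{ik}=\frac{v_i}{r_k}\av{a_iU_k},\qquad \gamma_{ik}=\av{a_kZ_kg_i}.
\]
These measure the delay that $k$ causes to $i$ and that $i$ causes to $k$. When $i$ delivers, $R_i=1$ and $Q_i=-\sum_{j<i}\omega_jg_j$. Hence~\eqref{eq:age} becomes
\begin{equation}\label{eq:age1}
\theta_ih_i=\av{Q_i}-(1-\theta_i)+b_i+\sum_{j<i}\omega_j\gamma_{ji}+\sum_{k>i}\frac{r_k}{v_i}e_{ik}.
\end{equation}
The next lemma shows that the two delays cannot both be large unless the mean gap of $i$ is large. The mean gaps are controlled by~\eqref{eq:gaps}.

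\begin{lemma}\label{lem:pair}
Let $i<k$, $\kappa=v_k/v_i$ and $c=1-\kappa$. Then
\begin{equation}\label{eq:simple}
c\,e_{ik}\le\delta_i,\qquad \kappa\,e_{ik}\le\delta_i+\delta_k .
\end{equation}
Suppose that $\lambda,\pi\ge0$ satisfy
\begin{align}
\beta:=c(1-\pi)-\kappa\lambda&\le\sqrt{2\kappa c(1+2\lambda)\pi},\label{eq:C1}\\
(1-\pi c)f-\tfrac12c(1+3\lambda)f^2&\le\kappa\lambda\qquad\text{for all }f\in[0,1].\label{eq:C2}
\end{align}
Then
\begin{equation}\label{eq:pair}
e_{ik}+\lambda\gamma_{ik}\le(1+\lambda)G_i+\lambda\delta_k+(\pi+\lambda)\delta_i .
\end{equation}
\end{lemma}

\begin{proof}
Split the slots $1,\dots,T$ into cycles, each beginning when $a_i=1$. Consider a cycle in which $k$ delivers $n\ge1$ times, at ages $a_i=A_1<\dots<A_n$. In the slot with $a_i=a$,
\begin{equation}\label{eq:path}
y_k-y_i=x_0-cv_ia-\delta_k\,\#\{l:A_l<a\},
\end{equation}
for some $x_0\le\delta_i$. Indeed, $y_k\le y_i$ held in the slot of the preceding delivery of $i$, and $x_0=cv_i\le\delta_i$ in the first cycle. At each age $A_l$, the difference~\eqref{eq:path} equals $g_i\ge0$. Put
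\[
A_0=0,\qquad u_l=\frac{v_iA_l}{\delta_k},\qquad u=u_n,\qquad s=\sum_{1\le l<n}u_l\le(n-1)u .
\]

We draw three consequences of~\eqref{eq:path}. First, its value at $A_n$ gives
\begin{equation}\label{eq:room}
\delta_i\ge\delta_k(cu+n-1).
\end{equation}
Second, for $a\le A_n$ we have $g_i\ge cv_i(A_n-a)+\delta_k\,\#\{l<n:A_l\ge a\}$. So the sum of $g_i+v_i/2$ over the cycle is at least
\[
\frac{\delta_k^2}{v_i}\Big(\frac{cu^2}2+s\Big).
\]
Third, at age $A_l$ we have $a_k\ge A_l-A_{l-1}$ and $\delta_i-g_i\ge cv_iA_l+(l-1)\delta_k$. So the sum of $a_kZ_k(\delta_i-g_i)$ over the cycle is at least
\[
\frac{\delta_k^2}{v_i}\sum_{l=1}^n(u_l-u_{l-1})(cu_l+l-1)
\ge\frac{\delta_k^2}{v_i}\Big(\frac{cu^2}2\Big(1+\frac1n\Big)+(n-1)u-s\Big).
\]
Here we used $2\sum_l(u_l-u_{l-1})u_l=u^2+\sum_l(u_l-u_{l-1})^2\ge u^2(1+1/n)$.

Let $[F]$ denote the sum of $F$ over these cycles, divided by $\mu_kT$. Then $[n]=1$. Since the cycles are disjoint, $f:=\kappa[u]=\mu_k[A_n]$ lies in $[0,1]$. We also have $e_{ik}=v_i\av{a_iZ_k}/\mu_k$, $\av{a_kZ_k}=1$ and $\mu_k\delta_k/v_i=\kappa$. Therefore
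\begin{align*}
e_{ik}&=\delta_k[u+s],\\
\delta_i&\ge\delta_k[n(cu+n-1)],\\
G_i&\ge\kappa\delta_k\big[\tfrac12cu^2+s\big],\\
\delta_i-\gamma_{ik}&\ge\kappa\delta_k\big[\tfrac12cu^2(1+1/n)+(n-1)u-s\big].
\end{align*}
In particular, $e_{ik}\le\delta_k[nu]$, so $ce_{ik}\le\delta_i$. By~\eqref{eq:room}, $n\delta_k\le\delta_i+\delta_k$, so $\kappa e_{ik}\le(\delta_i+\delta_k)f$. This proves~\eqref{eq:simple}.

Now let
\[
X=e_{ik}-\lambda(\delta_i-\gamma_{ik})-(1+\lambda)G_i-\pi\delta_i .
\]
Substitute the four relations above. The coefficient of $s$ is $c\ge0$, so we may replace $s$ by $(n-1)u$. This gives
\[
\frac X{\delta_k}\le\Big[(1-\pi c)u-\frac{\kappa c(1+3\lambda)u^2}{2n}\Big]
+\Big[(n-1)\Big(\beta u-\frac{\kappa c(1+2\lambda)u^2}{2n}-\pi n\Big)\Big].
\]
The second bracket is nonpositive by~\eqref{eq:C1} and the AM--GM inequality. By Cauchy--Schwarz, $[u^2/n]\ge[u]^2/[n]=f^2/\kappa^2$. So the first bracket is at most $\lambda$ by~\eqref{eq:C2}. Thus $X\le\lambda\delta_k$, which is~\eqref{eq:pair}.
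\end{proof}

It remains to choose $\pi$. Let $\varphi(x)=\max(0,1-\sqrt{2x})$.

\begin{lemma}\label{lem:constants}
Let $i<k$, $\kappa=v_k/v_i$ and $\kappa\le\lambda\le1$. Then
\begin{equation}\label{eq:excess}
e_{ik}+\lambda\gamma_{ik}\le(1+\lambda)G_i+\lambda\delta_k+(1+E)\delta_i
\end{equation}
holds with $E=1/12+\lambda\varphi(\kappa)$. It also holds with $E=0$ if $\kappa=1$, and with $E=\lambda$ if $\kappa\le1/2$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:pair}, in which $E=\pi+\lambda-1$.

\emph{The endpoint $\lambda=\kappa$.} Take $\pi=c+1/12$, so that $E=1/12$. Condition~\eqref{eq:C1} holds because $\beta\le c\kappa\le c\sqrt{2\kappa}$ and $\pi\ge c$. For~\eqref{eq:C2}, note that $1-\pi c=\kappa(2-\kappa)-c/12$.

If $\kappa\ge3/4$, the function $\kappa(2-\kappa)f-\frac12c(1+3\kappa)f^2$ has derivative at least $2\kappa^2-1>0$ on $[0,1]$. Its value at $1$ is $\kappa^2-c^2/2\le\kappa^2$, as required.

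If $\kappa\le3/4$, maximizing over all $f\ge0$ shows that it suffices to have
\[
\kappa(2-\kappa)-c/12\le\kappa\psi(\kappa),\qquad \psi(\kappa)=\sqrt{2(1-\kappa)(1+3\kappa)} .
\]
The function $\psi$ is concave, with $\psi(0)>7/5$, $\psi(2/5)>8/5$ and $\psi(3/4)>5/4$. Hence $\psi\ge2-\kappa$ on $[2/5,3/4]$, which settles that interval. On $[0,2/5]$ we have $\psi\ge7/5+\kappa/2$, and it suffices that $18\kappa^2-\frac{41}5\kappa+1\ge0$. This quadratic has negative discriminant.

\emph{The endpoint $\lambda=1$.} Take $\pi=\varphi(\kappa)$, so that $E=\varphi(\kappa)$.

If $\kappa\ge1/2$, then $\pi=0$ and $\beta=1-2\kappa\le0$. The left side of~\eqref{eq:C2} is $f-2cf^2$. For $c\le1/4$ it is at most $1-2c\le\kappa$. For $c\ge1/4$ it is at most $1/(8c)\le1/2\le\kappa$.

If $\kappa<1/2$, put $\tau=\sqrt{2\kappa}$. Then $\beta=\tau(1-\tau)(1+\tau/2)$ and $1-\tau\le c$, so
\[
\beta^2\le3\tau^2(1-\tau)c=6\kappa c\pi .
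\]
This is~\eqref{eq:C1}. Moreover, $1-\pi c=\tau+\tau^2(1-\tau)/2\le9\tau/8$. Since $c\ge1/2$, the left side of~\eqref{eq:C2} is at most $(9\tau/8)^2/(8c)\le\kappa$.

\emph{Intermediate $\lambda$.} If $\kappa=1$, then $\lambda=1$ and $E=\varphi(1)=0$. Otherwise, write $\lambda=(1-z)\kappa+z$, where $0\le z\le\lambda$. The corresponding convex combination of the two endpoint inequalities gives~\eqref{eq:excess} with $E=(1-z)/12+z\varphi(\kappa)\le1/12+\lambda\varphi(\kappa)$.

\emph{The last claim.} For $\kappa\le1/2$, take $\pi=1$. Then $\beta\le0$, and the left side of~\eqref{eq:C2} is at most $\kappa^2/(2c)\le\kappa\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:tuned}, we may take $\alpha_i=r_iv_i$, so that $\alpha_i/\mu_i=r_i\delta_i$. Let
\begin{equation}\label{eq:S}
S_i=\frac{\theta_i}{v_i}=\sum_jr_j\min\Big(\frac1{v_i},\frac1{v_j}\Big)=\sum_{j\le i}\omega_j+\sum_{k>i}\frac{r_k}{v_i}.
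\end{equation}
For $i<k$, put $\kappa_{ik}=v_k/v_i$ and $\lambda_{ik}=S_i/S_k$. Since $S_i\le S_k$ and $\theta_i\ge\theta_k$, we have $\kappa_{ik}\le\lambda_{ik}\le1$.

Because $\sum_{j<i}\omega_j(v_j-v_i)=1-\theta_i\ge0$,
\[
\av{Q_i}=\sum_{j<i}\omega_j(G_i-G_j)+\frac{1-\theta_i}2 .
\]
Insert this in~\eqref{eq:age1}, drop the term $-(1-\theta_i)/2$, multiply by $r_i/S_i$, and sum over $i$. Grouping the terms by pairs gives
\[
H\le\sum_i\frac{r_i\omega_i}{S_i}\delta_i
+\sum_{i<k}\frac{\omega_ir_k}{S_i}\Big(e_{ik}+\lambda_{ik}(\gamma_{ik}+G_k-G_i)\Big).
\]
By~\eqref{eq:excess}, the expression in large parentheses is at most
\[
(G_i+\delta_i)+\lambda_{ik}(G_k+\delta_k)+E_{ik}\delta_i .
\]
In the first sum, bound $\delta_i$ by $G_i+\delta_i$. By~\eqref{eq:S}, the total coefficient of $G_i+\delta_i$ is then
\[
\frac{r_i}{S_i}\Big(\omega_i+\sum_{k>i}\frac{r_k}{v_i}+\sum_{j<i}\omega_j\Big)=r_i .
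\]
Using~\eqref{eq:gaps} and $\omega_i/S_i=r_i/\theta_i$, we obtain
\begin{equation}\label{eq:total}
H\le\sum_ir_i\delta_i\Big(\frac32+\sum_{k>i}\frac{r_k}{\theta_i}E_{ik}\Big).
\end{equation}

Fix $i$. Let $\nu_k=r_k\lambda_{ik}/\theta_i=r_k/(v_iS_k)$ and $\mathcal K_x=\{k>i:\kappa_{ik}\le x\}$. For $k\in\mathcal K_x$, \eqref{eq:S} gives $S_k\ge\sum_{l\in\mathcal K_x}r_l/(xv_i)$. Hence
\begin{equation}\label{eq:tail}
\sum_{k\in\mathcal K_x}\nu_k\le x .
\end{equation}
It follows that
\[
\sum_{k>i}\nu_k\varphi(\kappa_{ik})=\int_0^{1/2}\frac1{\sqrt{2x}}\sum_{k\in\mathcal K_x}\nu_k\,dx
\le\int_0^{1/2}\sqrt{x/2}\,dx=\frac16 .
\]
Also $\sum_{k>i}r_k\le\theta_i$. With $E_{ik}=1/12+\lambda_{ik}\varphi(\kappa_{ik})$, the factor in~\eqref{eq:total} is therefore at most $3/2+1/12+1/6=7/4$.

For separated slopes, take $E_{ik}=0$ when $\kappa_{ik}=1$ and $E_{ik}=\lambda_{ik}$ otherwise. By~\eqref{eq:tail}, the factor is at most $3/2+\kappa_0$. In both cases, $\hat h_i\ge1/(2\mu_i)$ gives the bound in terms of $\hat H$.
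\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:device}]
The lower bound follows from Lemma~\ref{lem:invariant} and $b_i\ge1$.

For the upper bound, consider a slot with $J_i>0$. If $i$ is scheduled, then $Q_i\le0$ and $J_i\le1+\Omega_i\delta_i$. If some $k>i$ is scheduled, then $J_i=1$ and $Q_i\le\Omega_i(y_k-y_i)\le\Omega_i\delta_i$. In both cases, $2Q_i+J_i\le1+2\Omega_i\delta_i$. So~\eqref{eq:king} gives
\[
\av{Q_i}=\frac{V_i+\av{J_i(2Q_i+J_i)}-\theta_i^2}{2\theta_i}
\le\frac{V_i}{2\theta_i}+\Omega_i\delta_i+\frac{1-\theta_i}2 .
\]

We bound the other terms of~\eqref{eq:age1}. Lemma~\ref{lem:invariant} gives $\omega_j\gamma_{ji}\le b_j$. By~\eqref{eq:simple}, $r_ke_{ik}/v_i$ is at most $2r_k/\mu_i$ if $v_k\le v_i/2$, and at most $2r_k/\mu_i+b_k$ otherwise. Finally,
\[
\Omega_i\delta_i+b_i+\sum_{k>i}\frac{2r_k}{\mu_i}
=\frac1{\mu_i}\Big(\Omega_iv_i+r_i+2\sum_{k>i}r_k\Big)\le\frac{2\theta_i}{\mu_i}.
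\]
Substituting in~\eqref{eq:age1} and dividing by $\theta_i$ gives the upper bound.
\end{proof}

\section{Applications and Analysis}\label{sec:apps}

We now return to the four problems of~\cite{WH}, with $M=1$.

\subsection{Hard and soft throughput constraints}

In the first two problems, the objective is $\sum_ih_i$, possibly plus a nonnegative penalty that depends only on the throughputs. A design that solves the second-order program is therefore tuned for unit weights. By Theorem~\ref{thm:upper}, the actual objective of VWD is at most $7/2$ times the value of that program.

For the weighted problem of~\cite{KSM}, choose $\mu$ to minimize $\sum_i\alpha_i/\mu_i$ under the throughput constraints, and then tune the variances. By~\eqref{eq:first}, VWD is within a factor $7/2$ of the true optimum. Taking the throughputs of Theorem~\ref{thm:three} as constraints forces $\mu$, and shows that no factor below $3$ holds for tuned VWD.

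\subsection{Proportional fairness}

Suppose that a design maximizes $\sum_i(\log\mu_i-\log\hat h_i)$. The Lagrange condition for its variances is~\eqref{eq:tuned} with $\alpha_i=1/\hat h_i$. Theorem~\ref{thm:upper} gives $\sum_ih_i/\hat h_i\le7N/2$. By concavity of the logarithm,
\[
\frac1N\sum_i\log\frac{h_i}{\hat h_i}\le\log\frac72 .
\]
Thus the average utility falls short of the promised one by at most $\log(7/2)$.

\subsection{Admission control}

Admission control needs a guarantee for each device, and Theorem~\ref{thm:square} rules out any constant safety factor for arbitrary designs. The requirements in that theorem pass the inner-bound test and can be met to within one slot. Yet the only design that certifies them misses one requirement by a factor of order $n$. A restriction on the variances removes this failure.

\begin{corollary}\label{cor:fix}
Let $M=1$. If the ratios $\sigma_i^2/\mu_i$ are within a factor $K$ of one another, then VWD has $h_i\le(2+9K/2)/\mu_i$ for every $i$.
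\end{corollary}

\begin{proof}
The hypothesis gives $\mu_i/\mu_j\le K(v_i/v_j)^2$, so $b_j\le Kr_j(v_i/v_j)^2/\mu_i$. Hence
\[
V_i\le\frac K{\mu_i}\sum_{j<i}\Big(\frac{r_jv_i}{v_j}\Big)^2\le\frac{K\theta_i^2}{\mu_i},
\qquad
\sum_{j:\ v_j>v_i/2}b_j\le\frac{4K\theta_i}{\mu_i}.
\]
Apply Theorem~\ref{thm:device}.
\end{proof}

Suppose that throughput requirements $q_i$ and AoI requirements $\bar h_i$ are feasible. By~\eqref{eq:first}, we can choose $\mu_i\ge\max\{q_i,1/(2\bar h_i)\}$ with $\sum_ir_i=1$. Then VWD with $\sigma_i\propto\sqrt{\mu_i}$ meets every throughput requirement and has $h_i\le13\bar h_i$ for every $i$.

\section{Conclusions}\label{sec:conclusion}

On one channel, the second-order guarantee of VWD survives for the actual AoI up to a constant factor, provided that the ages are weighted as the design was tuned. The best such factor lies between $3$ and $7/2$, and tends to $3$ for widely separated slopes. For an individual device with fixed links, the worst-case AoI is of the order of the square of the promise.

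We have not closed the interval $[3,7/2]$ for arbitrary slopes. The lower bound of $3$ holds for every $M$ but uses unequal weights, and our upper bounds are proved only for $M=1$. The exact constant, its value for equal weights, and an upper bound for several channels remain open.

\end{document}
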